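# A CORRECTED MIXING THEOREM FOR SAMPLING TUMOR PHYLOGENIES FROM SINGLE-CELL DATA

Claude

*Autonomous unpublished manuscript*

Pennington, Smith, Shackney and Schwartz sample tumor phylogenies with a Markov chain that reassigns one parent at a time. Their main theorem asserts that the chain, started at a tree $S$, comes within variation distance $\epsilon$ of its stationary distribution $\pi$ in $O(n\phi(\ln\epsilon^{-1}+\ln\pi_S^{-1}))$ steps. Here $n$ counts cell states and $\phi$ is the largest ratio of two mutation probabilities. We show that this statement is false, so it cannot be proved at full strength. Within the authors' own model, the mixing time is unbounded on inputs with $n=5$ and $\phi=1$. We then give a short, self-contained proof of a corrected theorem. For any positive edge weights with all states reachable from the root, the bound holds for the same chain once $\phi$ is replaced by an explicit parameter of a random walk on the cell states. The published bound follows when every non-root state draws at least a fixed fraction of its incoming weight from states that cannot descend from it.

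## 1. INTRODUCTION

Pennington et al.[9] infer mutation rates in tumors by expectation maximization. The expectation step averages over rooted spanning trees of a directed graph of cell states, using a Markov chain $H$. Two theorems support this step. Their Theorem 2.1 identifies the stationary distribution of $H$. Their Theorem 2.2, which we take to be the main one, asserts the mixing time bound

$$O\big(n\phi(\ln\epsilon^{-1}+\ln\pi_S^{-1})\big).\tag{1}$$

It is argued by Sinclair's canonical path method.[10] The factor $n\phi$, however, takes no account of cell frequencies or of the shape of the graph, and either can slow the chain down.

Dependence on the data is familiar from other phylogenetic samplers. Mossel and Vigoda[8] exhibited slow mixing for chains on leaf-labeled trees, while Štefankovič and Vigoda[11] proved fast mixing for homogeneous data on closely related species. Those results concern a different likelihood and state space. The moves of $H$ have been studied combinatorially, and Chen[5] recently showed that they can list every tree exactly once. We know of no earlier correction of (1).

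**Our contributions:** We prove the stationarity theorem in full in a few lines (Theorem 2.1). We do not prove (1) in general, because it is false (Theorem 3.1). Instead we prove a bound of the same form, with a different parameter, for all positively weighted graphs that have a rooted spanning tree (Theorem 2.2). Corollary 2.1 gives a condition under which (1) does hold. The idea is to let a random walk overwrite part of a stationary tree, and to carry out its changes from last to first. Each change is then a move of $H$ and each intermediate tree is still stationary, so no paths need to be counted.

Several ingredients are borrowed. Theorem 2.1 uses the standard view of heat-bath moves as projections,[6] together with the connectivity argument of Pennington et al. Lemma 2.1, which we prove in full, is a form of the last-exit construction of Anantharam and Tsoucas,[2] Aldous[1] and Broder.[3] Overwriting a tree by a stream of independent walks appears in Hutchcroft's work on spanning forests.[7] Random paths between states are Sinclair's multicommodity flows,[10] and Chen et al.[4] combined such flows with a variance decomposition to analyze a chain on matchings. What we add is the backward ordering of the changes as a path for $H$, and the resulting estimate (3).

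## 2. METHODS

We first recall the model and identify the stationary distribution. We then describe how a walk acts on a tree and use that action to bound the mixing time.

### 2.1. Probability Model

A cell state $(i,j)$ has $i$ copies of a chromosome and $j$ copies of a gene. The input is a set $V$ of $n\ge2$ states with frequencies $f_u$, including the root $r=(2,2)$. The graph $G$ on $V$ has edges of four types:

- gene gain, $(i,j)\to(i,j+1)$;
- gene loss, $(i,j)\to(i,j-1)$;
- chromosome duplication, $(i,j)\to(2i,2j)$;
- chromosome loss, $(i,j)\to(i-1,j')$ with $j'\le j$.

An edge $(u,v)$ has weight $w(u,v)=f_up_{(u,v)}$, where $p_{(u,v)}$ is the prior probability of its type. The largest ratio of two of the four priors is $\phi$.

In this section we assume only that the edge weights are positive and that every node is reachable from $r$. We discard loops and edges into $r$, and write $m=n-1$. A *tree* $T$ gives each $v\ne r$ a parent $T(v)$, with $(T(v),v)$ an edge, so that following parents always leads to $r$. Its normalized likelihood is

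$$\pi_T\propto\prod_{v\ne r}w(T(v),v).$$

A step of $H$ chooses $v\neq r$ uniformly. It then redraws the parent $u$ of $v$ among the non-descendants of $v$, with probability proportional to $w(u,v)$. Let $P$ be the transition matrix. For a starting tree $S$, the variation distance at time $t$ is $\Delta_t=\frac12\sum_T|P^t(S,T)-\pi_T|$.

**Theorem 2.1.** *The unique stationary distribution of $H$ is $\pi$. Moreover, $P$ is self-adjoint and positive semidefinite on $L^2(\pi)$.*

**Proof.** The move at $v$ draws from $\pi$ conditioned on the parents of all other nodes. It therefore acts on $L^2(\pi)$ as a conditional expectation, which is an orthogonal projection. As an average of these moves, $P$ preserves $\pi$ and is self-adjoint and positive semidefinite.

For uniqueness, we can reach any tree $T$ from any other by adopting the parents of $T$ in order of increasing depth in $T$. Each move is allowed because the new parent's path to the root already agrees with $T$. □

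### 2.2. Ancestral Walks

For $x\ne r$, put

$$Q(x,y)=\frac{w(y,x)}{\sum_z w(z,x)},$$

where absent edges have weight zero. Then $\pi_T\propto\prod_{x\ne r}Q(x,T(x))$. An *ancestral walk* moves according to $Q$ and stops on reaching $r$, which it does with probability one. The restriction $Q_0$ of $Q$ to non-root nodes therefore has spectral radius $\rho<1$.

Given such a walk $W$ and a tree $T$, define $WT$ as follows. Each non-root node visited by $W$ takes as its parent the node that follows its last visit. All other nodes keep their parents.

The result is a tree. From an unvisited node, the old parents lead to a visited node. From a visited node, the new parents have later and later last visits, and so lead to $r$.

**Lemma 2.1.** *If $X$ has distribution $\pi$ and $W$ is an independent ancestral walk from any fixed node $v$, then $WX$ has distribution $\pi$.*

**Proof.** The case $v=r$ is trivial. Otherwise, extend $Q$ by setting $Q(r,v)=1$. Consider spanning trees $A$ rooted at an arbitrary node, called the *top*, that have positive weight $q(A)=\prod_{x\ne\mathrm{top}}Q(x,A(x))$. Define a chain $R$ on these trees: the top $x$ takes a parent $y$ with probability $Q(x,y)$, and $y$ drops its own parent to become the top.

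Fix a tree $B$ with top $y$. Its predecessors $A$ correspond bijectively to the nodes $z=A(y)$ with $Q(y,z)>0$. Indeed, giving $y$ the parent $z$ in $B$ closes one cycle, and we recover $A$ by removing the parent of the node $x$ that points to $y$ on this cycle. We have

$$q(A)Q(x,y)=q(B)Q(y,z).$$

Summing over $z$ gives $qR=q$.

Split $q$ and $R$ into blocks, with index $0$ for trees with top $r$ and index $1$ for the rest. Then $q_1=q_0R_{01}+q_1R_{11}$ and $q_0=q_1R_{10}$. The top eventually reaches $r$, so $R_{11}^t\to0$, and hence

$$q_0=q_0\sum_{t\ge0}R_{01}R_{11}^tR_{10}.$$

Thus $q_0$, which is proportional to $\pi$, is preserved by running $R$ until the top first returns to $r$. During that run the top moves to $v$ and then follows an ancestral walk $W$, turning $X$ into $WX$. □

### 2.3. Mixing Time

The parameter that replaces $\phi$ is

$$\kappa=\min\left\{\frac1{(1-\sqrt\rho)^2},\ \frac m{1-\rho}\right\}.$$

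**Theorem 2.2.** *Suppose the edge weights are positive and every node is reachable from the root. For every starting tree $S$ and every $0<\epsilon<1$, the chain $H$ satisfies $\Delta_t\le\epsilon$ whenever*

$$t\ge2n\kappa\,(\ln\epsilon^{-1}+\ln\pi_S^{-1}).$$

**Proof.** Fix a real function $F$ on trees, and let

$$\mathcal E=\langle F,(I-P)F\rangle_\pi=\tfrac12\sum_{T,T'}\pi_TP(T,T')\,(F(T')-F(T))^2.$$

We will show that $\operatorname{Var}_\pi F\le2m\kappa\,\mathcal E$.

Write $T^{xy}$ for $T$ with the parent of $x$ changed to $y$ if the result is a tree, and put $T^{xy}=T$ otherwise. For $x\neq r$, set

$$e_x=\sum_{T,y}\pi_T\,Q(x,y)\,(F(T^{xy})-F(T))^2 .$$

Whenever $T^{xy}\ne T$ we have $P(T,T^{xy})\ge Q(x,y)/m$. Hence

$$\sum_xe_x\le2m\,\mathcal E.\tag{2}$$

*Step 1: a random path of moves.* Fix $\lambda\in(\rho,1)$. Let $\nu$ be the probability vector on non-root nodes proportional to $\sum_{k\ge0}\lambda^{-k}\mathbf 1Q_0^k$, where $\mathbf 1$ is the all-ones row vector. Then $\nu>0$ and $\nu Q_0\le\lambda\nu$.

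Take a tree $X\sim\pi$ and ancestral walks $W_1,W_2,\dots$ with starting distribution $\nu$, all independent. Let $W_i^j$ be $W_i$ with its first $j$ steps removed; this is the trivial walk at $r$ if no steps remain. For $i\ge1$ and $j\ge0$, put

$$Y_{i,j}=W_1\cdots W_{i-1}W_i^jX,\qquad D_{i,j}=F(Y_{i,j})-F(Y_{i,j+1}).$$

The rightmost walk acts first. Each non-root node thus gets its parent from the leftmost walk that visits it, or from $X$ if none does.

If $W_i$ has stopped by time $j$, then $D_{i,j}=0$. Suppose instead that it is at $x$ at time $j$ and next moves to $y$. If any of $W_1,\dots,W_{i-1},W_i^{j+1}$ visits $x$, then $Y_{i,j}=Y_{i,j+1}$. Otherwise $Y_{i,j}=(Y_{i,j+1})^{xy}$. In particular, for each $i$ at most $m$ of the $D_{i,j}$ are nonzero.

*Step 2: the cost of the path.* The step from $x$ to $y$ at time $j$ has probability $(\nu Q_0^j)_xQ(x,y)\le\lambda^j\nu_xQ(x,y)$. It contributes only if none of $W_1,\dots,W_{i-1}$ *starts* at $x$, an independent event of probability $(1-\nu_x)^{i-1}$.

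Condition on this step and on the starting nodes of the earlier walks. By the Markov property, $W_1,\dots,W_{i-1},W_i^{j+1}$ are then independent ancestral walks from fixed nodes, independent of $X$. Repeated use of Lemma 2.1 shows that $Y_{i,j+1}$ has conditional distribution $\pi$. Therefore, by (2),

$$\sum_{i\ge1}\mathbb E D_{i,j}^2\ \le\ \lambda^j\sum_x e_x\sum_{i\ge1}\nu_x(1-\nu_x)^{i-1}\ =\ \lambda^j\sum_xe_x\ \le\ 2m\lambda^j\mathcal E.\tag{3}$$

*Step 3: the variance.* Let $Z_i=\sum_T\pi_TF(W_1\cdots W_iT)$. By Lemma 2.1, $(Z_i)_{i\ge0}$ is a martingale, and $Z_0$ is constant. Once the first $i$ walks have visited every node, the tree $W_1\cdots W_iT$ does not depend on $T$. So $Z_i=F(Y_{i,0})$ with probability tending to one. Since $F$ is bounded and $Y_{i,0}\sim\pi$, it follows that $\operatorname{Var}Z_i\to\operatorname{Var}_\pi F$.

By telescoping, $Z_i-Z_{i-1}$ is the average over $X$ of $\sum_jD_{i,j}$. Orthogonality of martingale increments and Jensen's inequality give

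$$\operatorname{Var}_\pi F=\sum_i\mathbb E(Z_i-Z_{i-1})^2\le\sum_i\mathbb E\Big(\sum_jD_{i,j}\Big)^2.$$

We bound the right side in two ways. By Minkowski's inequality and (3), it is at most

$$\Big(\sum_j\sqrt{2m\lambda^j\mathcal E}\Big)^2=\frac{2m\,\mathcal E}{(1-\sqrt\lambda)^2}.$$

By Cauchy–Schwarz on the at most $m$ nonzero terms, it is also at most

$$m\sum_{i,j}\mathbb ED_{i,j}^2\le\frac{2m^2\mathcal E}{1-\lambda}.$$

Letting $\lambda\downarrow\rho$ proves $\operatorname{Var}_\pi F\le2m\kappa\,\mathcal E$.

*Step 4: variation distance.* By this inequality and Theorem 2.1, the eigenvalues of $P$ on mean-zero functions lie in $[0,1-1/(2m\kappa)]$. The function $h=\mathbf 1_{\{S\}}/\pi_S-1$ has mean zero and $\|h\|_2^2\le\pi_S^{-1}$. Self-adjointness gives $P^th(T)=P^t(S,T)/\pi_T-1$. With norms taken under $\pi$,

$$2\Delta_t=\|P^th\|_1\le\|P^th\|_2\le e^{-t/(2m\kappa)}\,\pi_S^{-1/2},$$

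and the theorem follows. □

A simple condition on the weights keeps $\kappa$ bounded.

**Corollary 2.1.** *Under the assumptions of Theorem 2.2, suppose each $v\ne r$ receives at least a fraction $\alpha>0$ of its incoming weight from nodes that are not reachable from $v$ in $G$. Then $\Delta_t\le\epsilon$ for*

$$t\ge8n\alpha^{-2}(\ln\epsilon^{-1}+\ln\pi_S^{-1}).$$

*For fixed $\alpha$, bound (1) therefore holds even without the factor $\phi$. This includes every acyclic $G$, where $\alpha=1$.*

**Proof.** Order the nodes by strongly connected component so that $Q_0$ is block triangular. The diagonal blocks have row sums at most $1-\alpha$. Hence $\rho\le1-\alpha$, so $1-\sqrt\rho\ge\alpha/2$ and $\kappa\le4\alpha^{-2}$. □

## 3. RESULTS AND ANALYSIS

### 3.1. Inputs That Violate the Published Bound

Both families below use priors equal to $1/4$, the values with which Pennington et al. initialize their algorithm, so $\phi=1$. Every state is reachable from the root, so their procedure adds no Steiner nodes.

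Their preprocessing removes a state whose frequency is below a tenth of the total frequency of its neighbors. The paper does not define neighbors. Since the filter models miscounted probes, we take them to be states whose counts each differ by at most one. In our inputs neighboring states have equal frequencies, and a state has at most eight neighbors, so nothing is removed.

**Theorem 3.1.** *Bound (1) is false, even for $\phi=1$ and $\epsilon=1/4$.*

*(a) For every integer $K\ge1$, there is an input with five states and copy numbers at most six, and a tree $S$ with $\pi_S\ge1/4$, such that $\Delta_t>1/4$ for all $t\le K$.*

*(b) If copy numbers may grow, there are arbitrarily large inputs with all frequencies equal, and trees $S$ with $\pi_S\ge1/n$, from which reaching $\Delta_t\le1/4$ takes $\Omega(n^3)$ steps.*

*Bound (1) would give $O(1)$ steps in (a) and $O(n\ln n)$ steps in (b).*

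**Proof.** Both inputs will contain states $v_0=r,v_1,\dots,v_{\ell+1}$ with the following properties. For $1\le i\le\ell$, the possible parents of $v_i$ are exactly $v_{i-1}$ and $v_{i+1}$. Every other non-root state has a forced parent outside $\{v_1,\dots,v_\ell\}$.

Two states cannot be each other's parents. The trees are therefore $S_0,\dots,S_\ell$, where in $S_s$ the states $v_1,\dots,v_s$ take their predecessors as parents and $v_{s+1},\dots,v_\ell$ take their successors. These choices use each of $v_0,\dots,v_{\ell+1}$ once as a parent, except for $v_s$ and $v_{s+1}$. Hence

$$\pi_{S_s}\propto\frac1{f_{v_s}f_{v_{s+1}}}.$$

A move changes $s$ by at most one. In both cases we start at $S=S_0$.

(a) Take $\ell=3$ and

$$(v_0,\dots,v_4)=\big((2,2),\,(4,4),\,(4,5),\,(4,6),\,(2,3)\big),$$

with frequencies in the ratio $1:K:K:K:1$. The only possible parent of $(2,3)$ is the root. The remaining edges are the duplications $(2,2)\to(4,4)$ and $(2,3)\to(4,6)$, and the gene gains and losses among $v_1,v_2,v_3$.

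The four trees have probabilities in the ratio $K:1:1:K$, so $1/4\le\pi_{S_0}<1/2$. To leave $S_0$, the chain must select $v_1$ and attach it to the root. This has probability $1/(4(K+1))$. For $t\le K$ we thus have $P^t(S_0,S_0)>3/4$, and so $\Delta_t>1/4$.

(b) For $k\ge2$, give equal frequencies to the $n=5k-2$ states

$$(2,2);\qquad(1,2),\dots,(1,k);\qquad(2,2k);\qquad(4,4),(4,5),\dots,(4,4k).$$

No edge leaves the last group. The only simple path from the root to $(2,2k)$ passes through $(1,2),\dots,(1,k)$, so the parents of all states on it are forced. Let $v_1,\dots,v_\ell$ be the last group, with $\ell=4k-3$, and let $v_{\ell+1}=(2,2k)$. The only edges entering that group are the duplications $v_0\to v_1$ and $v_{\ell+1}\to v_\ell$, as required.

Now $\pi$ is uniform on $\ell+1\le n$ trees. The index $s_t$ of the current tree moves to each adjacent value in $\{0,\dots,\ell\}$ with probability $1/(2m)$. Each step raises $\mathbb Es_t^2$ by at most $1/m$, so Markov's inequality gives

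$$\Pr\{s_t\ge\ell/2\}\le\frac{4t}{m\ell^2}.$$

The same event has stationary probability $1/2$, because $\ell$ is odd. Hence $\Delta_t>1/4$ for all $t<m\ell^2/16$. □

### 3.2. Comparison of the Bounds

The examples locate two errors in the published argument. First, it bounds the total weight $\sum\pi_{S'}\pi_{T'}$ of the pairs routed through a transition by the stationary flow across that transition. In (b), any routing sends weight at least $1/4$ through the middle transition, whose flow is only $1/(2m(\ell+1))$. Second, it bounds the ratio of the forward and backward probabilities of a move by $\phi$. That ratio also involves frequencies, and in (a) we have $P(S_1,S_0)/P(S_0,S_1)=K$.

Theorem 2.2 gives the correct order of growth in (a). There $\rho^2=K/(K+1)$, so $\kappa\le4/(1-\rho)\le8(K+1)$. The time to reach distance $1/4$ from $S_0$ is therefore $\Theta(K)$.

## 4. DISCUSSION

The sampler of Pennington et al. has the intended stationary distribution, but $n$, $\phi$, $\epsilon$ and $\pi_S$ do not suffice to bound its running time. Theorem 2.2 supplies a valid bound through the spectral radius of an $(n-1)\times(n-1)$ matrix, which can be computed for each patient before sampling. The proof uses only Lemma 2.1 and elementary facts about martingales and inner products, and does not invoke the canonical path theorem.

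Our counterexamples are constructed inputs, and they do not show that the published runs on breast cancer data failed to converge. Where convergence is in doubt, exact samples from $\pi$ can be drawn by other means, such as Wilson's algorithm.[12] We also do not claim that $\kappa$ is optimal. In particular, we leave open whether it can always be replaced by $O(1/(1-\rho))$.

## References

1. Aldous DJ. The random walk construction of uniform spanning trees and uniform labelled trees. *SIAM J Discrete Math* 1990; **3**: 450–465.
2. Anantharam V, Tsoucas P. A proof of the Markov chain tree theorem. *Statist Probab Lett* 1989; **8**: 189–192.
3. Broder A. Generating random spanning trees. *Proc 30th IEEE FOCS* 1989: 442–447.
4. Chen X, Feng W, Ju Z, Miao T, Yin Y, Zhang X. Faster mixing of the Jerrum–Sinclair chain. *Proc 66th IEEE FOCS* 2025.
5. Chen X. Knuth's arborescence problem: listing trees one arc change at a time. arXiv:2612.28753, 2026.
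6. Dyer M, Greenhill C, Ullrich M. Structure and eigenvalues of heat-bath Markov chains. *Linear Algebra Appl* 2014; **454**: 57–71.
7. Hutchcroft T. Interlacements and the wired uniform spanning forest. *Ann Probab* 2018; **46**: 1170–1200.
8. Mossel E, Vigoda E. Limitations of Markov chain Monte Carlo algorithms for Bayesian inference of phylogeny. *Ann Appl Probab* 2006; **16**: 2215–2234.
9. Pennington G, Smith CA, Shackney S, Schwartz R. Expectation-maximization method for reconstructing tumor phylogenies from single-cell data. *Proc Computational Systems Bioinformatics Conference* 2006: 371–380.
10. Sinclair A. Improved bounds for mixing rates of Markov chains and multicommodity flow. *Combin Probab Comput* 1992; **1**: 351–370.
11. Štefankovič D, Vigoda E. Fast convergence of MCMC algorithms for phylogenetic reconstruction with homogeneous data on closely related species. arXiv:1003.5964, 2010.
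12. Wilson DB. Generating random spanning trees more quickly than the cover time. *Proc 28th ACM STOC* 1996: 296–303.
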